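# Amplification by Shuffling Without a Common Blanket

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shuffling the messages of $n$ users amplifies their privacy when they all run the same local randomizer. Balle, Bell, Gascón and Nissim (CRYPTO 2019) explained this through the *privacy blanket*, a distribution from which every user occasionally samples. This work determines how far amplification extends when each user runs a different, arbitrary $\varepsilon_0$-locally private randomizer, so that no blanket is shared. We assume only that messages come from a common set of size $k$.

We make three contributions. First, we give an example with $k=2\lceil\sqrt n\rceil$ in which no user gains anything from shuffling at the usual values of $\delta$. Second, we prove that shorter messages force amplification. For $\varepsilon_0\ge1$, all but
$$O\!\left(e^{\varepsilon_0}\log(1/\delta)\left(\frac{k\log k}{\varepsilon^2}+\frac{k^2}{\varepsilon}\right)\right)$$
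users receive $(\varepsilon,\delta)$-differential privacy, however the randomizers are chosen. Third, we show that this bound is optimal within a factor $O(\log k)$ for small $\delta$, and we determine the answer for larger $\delta$ within a power of $\log k$. In particular, for constant $\varepsilon_0$ and $\delta=n^{-2}$, amplification has a sharp threshold at messages of $\frac12\log_2 n$ bits.

## 1 Introduction

In the local model of differential privacy, each user randomizes her own data, and the analyzer knows who sent each message. The shuffle model [3, 6, 7] removes this knowledge by permuting the messages. An $\varepsilon_0$-locally differentially private (LDP) randomizer then provides $(\varepsilon,\delta)$-differential privacy with $\varepsilon$ much smaller than $\varepsilon_0$. Erlingsson et al. [7] proved this for general randomizers, and Balle et al. [1] improved the dependence on $\varepsilon_0$ using their blanket decomposition. Feldman, McMillan and Talwar [8] obtained the optimal order
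$$\varepsilon=O\left(\tau\sqrt{e^{\varepsilon_0}\log(1/\delta)/n}\right),\qquad \tau=\frac{e^{\varepsilon_0}-1}{e^{\varepsilon_0}+1},\tag{1}$$
for $n\ge16e^{\varepsilon_0}\log(2/\delta)$. They showed that other users occasionally send *clones* of the target's message. Later work sharpens the constants [9], relaxes pure LDP [17], and bounds mutual information [16].

Balle et al. distinguish two settings. In *shuffle-then-randomize*, the inputs are permuted first. Different randomizers are allowed there, because nobody knows which user runs which. In *randomize-then-shuffle*, which is what an anonymous channel provides, bound (1) requires a single randomizer. Yet users may run different software versions, tune their randomizers to public attributes, or receive different queries from a malicious server. Erlingsson et al. raise this issue and observe that any $n'$ users with the same randomizer still amplify one another. Work on personalized privacy [5, 13, 14] lets the local parameters vary, and relies on the probability that one user clones another.

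For general randomizers these arguments give nothing. Suppose each of $n=\binom{k}{k/2}$ users has a different half of $[k]$ as her set of possible messages. There is no common blanket, and nobody can clone anybody else. We will see that most of these users nevertheless enjoy (1) up to logarithmic factors.

No such statement can hold for every user, since a user with two message symbols to herself gains nothing from shuffling. The question is how many users can be singled out. We call a user *exposed* if the shuffled output is not $(\varepsilon,\delta)$-differentially private with respect to her input. We write $N=N(k,\varepsilon_0,\varepsilon,\delta)$ for the largest possible number of exposed users. The exposed set depends on the randomizers and not on the data. If its members run their randomizers on a fixed dummy input, the whole protocol is $(\varepsilon,\delta)$-differentially private in the standard sense.

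### 1.1 Overview of Results

#### 1.1.1 An example with no amplification.

Handing out private symbols exposes $k/2$ users, which suggests that messages must be long enough to name their senders before amplification fails for everyone. Half that length is enough. In our example, one half of the sender's name is read from a message that appears, and the other half from a message that is missing. This exposes $k^2/4$ users (Section 3).

#### 1.1.2 Amplification for arbitrary randomizers.

Our main technical result is that no construction does much better. If $n\ge Ce^{\varepsilon_0}k^2\log(1/\delta)$ for a suitable constant $C$, then 99% of the users have
$$\varepsilon=O\left(\tau\sqrt{\frac{e^{\varepsilon_0}k\log k\,\log(1/\delta)}{n}}+\tau\,\frac{e^{\varepsilon_0}k^2\log(1/\delta)}{n}\right).\tag{2}$$
For bounded $k$ this is the optimal rate (1), with no relation assumed between the randomizers.

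The proof (Section 5) starts as in [1], by discarding the users who do not sample from a blanket. Here, however, each user has her own blanket, so the remaining messages are not identically distributed. We control their histogram by combining the spectral gap of a message-swapping Markov chain with a bound on the entropy of histograms.

#### 1.1.3 The number of exposed users.

Together, our upper and lower bounds determine $N$ in all four parameters, up to logarithmic factors in $k$ alone.

**Theorem 1.1.** *Let $k\ge2$, $\varepsilon_0>0$, $0<\varepsilon\le\tau/30$ and $0<\delta\le\varepsilon^2$. Put*
$$\alpha=\frac\tau\varepsilon,\qquad s=\min\left\{k,\sqrt{\varepsilon/\delta}\right\},\qquad \Phi=e^{\varepsilon_0}\log(1/\delta)\,\big(k\alpha^2+ks\alpha\big).$$
*Then $\Omega(\Phi/\log k)\le N\le O(\Phi\log^4k)$. If $\delta\le\varepsilon/k^2$, then more precisely*
$$\Omega\left(k\alpha^2+\frac{k^2\alpha}{\log k}\right)\le\frac{N}{e^{\varepsilon_0}\log(1/\delta)}\le O\left(k\alpha^2\log k+k^2\alpha\right).$$
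*If $\alpha\ge k^2$, then $N=\Theta(\Phi)$. All implied constants are absolute.*

For example, fix $\varepsilon_0$, let $\delta=n^{-2}$, and allow messages of $\kappa\log_2n$ bits. The best guarantee that holds for 99% of the users, for every choice of randomizers, is as follows.

| Message length | Guarantee $\varepsilon$ |
|---|---|
| $0<\kappa\le1/3$ | $n^{-(1-\kappa)/2+o(1)}$ |
| $1/3\le\kappa<1/2$ | $n^{-(1-2\kappa)+o(1)}$ |
| $\kappa>1/2$ | $\varepsilon_0-o(1)$ |

For $\delta=n^{-c}$ with $0<c<1$ and a small constant $\varepsilon$, the threshold moves from $\kappa=1/2$ to $\kappa=1-c/2$.

## 2 Preliminaries

Logarithms are natural, $[y]_+=\max\{y,0\}$, and $y\wedge z=\min\{y,z\}$. For a distribution $\omega$ and a function $f$, we write $\omega(f)$ for the mean and $\mathbb V_\omega(f)$ for the variance. Throughout, $k\ge2$ and
$$K=e^{\varepsilon_0},\qquad\tau=\frac{K-1}{K+1},\qquad\alpha=\frac\tau\varepsilon,\qquad L=\log\frac1\delta .$$

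### 2.1 The Shuffle Model with Different Randomizers

User $i$ has a publicly known randomizer $\mathcal R_i:\mathbb X\to[k]$, where the domain $\mathbb X$ is arbitrary. It is *$\varepsilon_0$-LDP* if $\mathbb P[\mathcal R_i(x)=u]\le K\,\mathbb P[\mathcal R_i(x')=u]$ for all $x,x',u$. Users have independent coins. Seeing the shuffled messages is equivalent to seeing their histogram
$$\mathcal M(\vec x)=\sum_{i=1}^n\mathbf e_{\mathcal R_i(x_i)},$$
where $\mathbf e_1,\dots,\mathbf e_k$ are the unit vectors.

As in [1, 2], we measure privacy by the hockey-stick divergence
$$\mathfrak D_{e^\varepsilon}(\mu\|\mu')=\sum_y[\mu(y)-e^\varepsilon\mu'(y)]_+=\max_E\big(\mu(E)-e^\varepsilon\mu'(E)\big).$$
It is jointly convex and does not increase under post-processing.

User $i$ is *$(\varepsilon,\delta)$-exposed* if $\mathfrak D_{e^\varepsilon}(\mathcal M(\vec x)\|\mathcal M(\vec x'))>\delta$ for some datasets that differ only in coordinate $i$. We call such a pair a *witness* for $i$. The number $N$ is the supremum of the number of exposed users over all $n$, all domains and all $\varepsilon_0$-LDP randomizers with values in $[k]$.

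Adding an independent message is post-processing, so an exposed user stays exposed when other users are removed. Hence all $n$ users can be exposed whenever $n\le N$. For the same reason, our upper bounds apply to any subset of the users, such as the honest ones or those whose local parameter is at most $\varepsilon_0$.

### 2.2 Standard Inequalities

We write $\mathrm{Ent}$ for Shannon entropy and $I$ for mutual information.

**(F1)** If $X_1,\dots,X_m$ are independent, then $\sum_iI(X_i;Y)\le I(X_1,\dots,X_m;Y)\le\mathrm{Ent}(Y)$.

**(F2)** A random vector of $k$ nonnegative integers with expected sum $\nu$ has entropy at most $\nu\log(1+k/\nu)+k\log(1+\nu/k)$, the value for i.i.d. geometric coordinates. The first summand is at most $k$, and the second is at most $\nu$.

**(F3)** If $W\sim\omega$ and $\pi$ is the conditional law of $W$ given $Y$, then $\mathbb E\|\pi-\omega\|_1^2\le2I(W;Y)$, by Pinsker's inequality.

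**(F4)** A binomial variable with mean $\nu$ is at least $\lfloor\nu\rfloor$ with probability at least $1/2$ [10].

## 3 The Privacy of a Shuffled Grid

Our examples place the users in the cells of a $d\times d$ grid. There are $2d$ possible messages, one for each row and one for each column.

> **Algorithm 1: Local randomizer for a user in row $u$ and column $v$**
>
> **Public parameter:** $0<p\le1/(K+1)$
>
> **Input:** $x\in\{0,1\}$
>
> With probability $K^xp$, return the column symbol $v$. Otherwise return the row symbol $u$.

This randomizer is $\varepsilon_0$-LDP, because $p\le1/(K+1)$ gives $1-p\le K(1-Kp)$.

### 3.1 The *Grid* Intuition

Say that a user *deviates* if she sends her column symbol. If nobody deviates, the output is a known histogram $Y_0$. If exactly one user deviates, her column symbol appears and her row count falls by one. Her message alone could have come from anyone in her column, but the histogram identifies her cell.

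### 3.2 Privacy Analysis of Algorithm 1

**Theorem 3.1.** *For every $n\ge K+1$, there are $n$ randomizers that are $\varepsilon_0$-LDP and use $2\lceil\sqrt n\rceil$ messages in total, such that every user is $(\varepsilon,\delta)$-exposed whenever $\varepsilon<\varepsilon_0$ and $\delta\le(e^{\varepsilon_0}-e^\varepsilon)/(en)$.*

*Proof.* Take $d=\lceil\sqrt n\rceil$ and $p=1/n$, and place the users in distinct cells. The event that user $i$ alone deviates can be read from the histogram. On the all-zero dataset it has probability $p(1-p)^{n-1}>1/(en)$. Changing $x_i$ to $1$ multiplies this probability by exactly $e^{\varepsilon_0}$. ∎

For smaller $\varepsilon$ we will place several users in each cell.

**Lemma 3.1.** *Place $w$ users in each cell, and fix a target user in cell $(u,v)$. For $0\le t\le w$, let $E_t$ be the event that the histogram equals $Y_0+t(\mathbf e_v-\mathbf e_u)$. On the all-zero dataset, $E_t$ has probability $\binom wtp^t(1-p)^{wd^2-t}$. Changing the target's input to $1$ multiplies this probability by*
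$$1+(K-1)\frac{t/w-p}{1-p}.\tag{3}$$

*Proof.* Deviations only decrease row counts and only increase column counts. So $E_t$ occurs exactly when $t$ users of cell $(u,v)$ deviate and nobody else does. This gives the first claim. The target deviates in a fraction $t/w$ of these patterns. The ratio is therefore $\frac twK+(1-\frac tw)\frac{1-Kp}{1-p}$, which equals (3). ∎

## 4 A Lower Bound on the Number of Exposed Users

We now divide the alphabet among several grids. The two terms of the bound come from two choices of grid size.

**Theorem 4.1.** *Let $\varepsilon\le\tau/30$, $\delta\le\varepsilon^2$ and $s=k\wedge\sqrt{\varepsilon/\delta}$. Then*
$$N=\Omega\left(KL\left(k\alpha^2+\frac{ks\alpha}{\log k}\right)\right).$$

*Proof.* If $2d\le k$, the alphabet holds $\lfloor k/(2d)\rfloor$ grids with disjoint symbols. Together they contain at least $kdw/4$ users, and the output reveals the histogram of each grid.

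Suppose that (3) is at least $1+3\varepsilon$ on a union $E$ of events $E_t$. Since $e^\varepsilon\le1+2\varepsilon$, the divergence for the target is at least $\varepsilon\,\mathbb P[E]$, with the probability taken on the all-zero dataset. By symmetry, all users are exposed if $\mathbb P[E]>\delta/\varepsilon$. We will use that $\delta/\varepsilon\le e^{-L/2}$, $\alpha\ge30$ and $L\ge2\log30$.

*Small grids.* Take $d=1$ and $p=1/(K+1)$, so that Algorithm 1 is binary randomized response. Put $\zeta=3/\alpha$ and $w=\lfloor L/(32\zeta^2p)\rfloor$. Then $w\ge L/(64\zeta^2p)$, so $\zeta wp\ge L\alpha/192\ge1$.

Let $E$ be the union of the $E_t$ with $t\ge(1+\zeta)wp$. On $E$, the ratio (3) is at least $1+(K-1)\zeta p=1+3\varepsilon$.

If users deviated with probability $p'=(1+2\zeta)p$, then $E$ would have probability at least $1/2$, by (F4) and $\zeta wp\ge1$. Applying Cauchy–Schwarz to the likelihood ratio between $p'$ and $p$ gives
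$$\frac14\le\mathbb P[E]\left(1+\frac{(p'-p)^2}{p(1-p)}\right)^w\le\mathbb P[E]\,e^{8\zeta^2pw}\le\mathbb P[E]\,e^{L/4}.$$
Since $e^{L/4}>4$, we get $\mathbb P[E]>e^{-L/2}$. Thus $N\ge kw/4=\Omega(KLk\alpha^2)$.

*Large grids.* Take $d=\max\{1,\lfloor s/3\rfloor\}$. Then $d\ge s/6$, $2d\le k$ and $6d^2\le\varepsilon/\delta$. Put
$$t=\left\lfloor\frac{\log(\varepsilon/\delta)}{\log(6d^2)}\right\rfloor,\qquad w=\left\lfloor\frac{(K+1)\alpha t}{6}\right\rfloor,\qquad p=\frac t{2wd^2}.$$
We have $t\ge1$ and $t=\Omega(L/\log k)$. Also $w\ge(K+1)t$, so $p\le1/(K+1)$.

Because $(K+1)\alpha=(K-1)/\varepsilon$, the ratio (3) on $E_t$ is at least $1+(K-1)t/(2w)\ge1+3\varepsilon$. Using $\binom wt\ge(w/t)^t$ and $1-p\ge e^{-2p}$,
$$\mathbb P[E_t]\ge(wp/t)^te^{-2pwd^2}=(2ed^2)^{-t}>(6d^2)^{-t}\ge\delta/\varepsilon .$$
Thus $N\ge kdw/4=\Omega(KLks\alpha/\log k)$. ∎

## 5 Privacy Amplification for Arbitrary Randomizers

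The upper bounds are proved by contradiction: if too many users are exposed, some of them hide another one. We first reduce the problem to a question about the posterior law of a single message. We then bound this posterior in two ways, one valid for all $\delta$ and one that is stronger for larger $\delta$. The proofs are in Appendix A.

### 5.1 Personal Blankets

Fix the randomizers, and fix a witness for each exposed user $i$. Let $\mu_i$ and $\mu_i'$ be the laws of her message on its two datasets. Her *personal blanket* is
$$\omega_i=(\mu_i+\mu_i')/2 .$$
This is the mixture used in [8], except that each user now clones only herself. By LDP, on every input the law of her message is at least $\omega_i/K$ pointwise. Also by LDP, we can write
$$\mu_i=(1+\tau\phi_i)\,\omega_i,\qquad\mu_i'=(1-\tau\phi_i)\,\omega_i,\qquad|\phi_i|\le1,\quad\omega_i(\phi_i)=0 .$$

Let $W_i\sim\omega_i$ be independent. For a set $S$ of exposed users, put $H_S=\sum_{l\in S}\mathbf e_{W_l}$.

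When a target $i$ is fixed, we write $W,\omega,\phi$ for $W_i,\omega_i,\phi_i$, and we consider functions on the support of $\omega$. Given disjoint sets $G_1,\dots,G_r$ of other exposed users, define
$$H=\mathbf e_W+H_{G_1}+\dots+H_{G_r},\qquad Z=\mathbb E[\phi(W)\mid H].\tag{4}$$
The variable $Z$ plays the role of the average of the privacy amplification random variables in [1, Lemma 5.3]. It is no longer a sum of independent terms.

An *$m$-pair* $(i,G)$ consists of an exposed user $i$ and a set $G$ of $m$ other exposed users. The next lemma lets us designate any half of these pairs as *good*.

**Lemma 5.1.** *Let $\varepsilon\le1$, $a=1/(3\alpha)$ and $\beta=\delta/(8\tau)$. Let $m\ge1$ and $r\ge4\log(2/\delta)$ be integers. Suppose that more than $8r\lceil Km\rceil$ users are exposed and that at least half of the $m$-pairs are good. Then there are good pairs $(i,G_1),\dots,(i,G_r)$, with the $G_j$ disjoint, for which $\mathbb E[Z-a]_+>\beta$.*

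It remains to find a common property of pairs that forces $Z$ to be small with high probability.

### 5.2 Privacy Amplification Bounds

The histogram does not change when the target swaps her message with another user. To measure how freely she can do so, define
$$c_l(u,v)=\omega(u)\omega_l(v)\wedge\omega(v)\omega_l(u),\qquad\mathcal E_G(f)=\frac12\sum_{l\in G}\sum_{u,v}c_l(u,v)\big(f(u)-f(v)\big)^2 .$$
We say that $(i,G)$ has *gap $\lambda$* if $\mathcal E_G(f)\ge\lambda\mathbb V_\omega(f)$ for all $f$. Gaps add over disjoint sets. If all blankets are equal, the gap is $|G|$.

Our first lemma shows that gap $\lambda$ gives the same concentration as about $\lambda$ samples from a common blanket. Its proof combines an antisymmetry identity, of the kind used in the method of exchangeable pairs [4], with the eigenvalue method for Markov chain tail bounds [12].

**Lemma 5.2.** *Suppose that $(i,G)$ has gap $\lambda>0$, and let $H=\mathbf e_W+H_G$. For every function $g$ with $|g|\le\lambda/4$,*
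$$\log\mathbb E\exp\big(\mathbb E[g(W)\mid H]\big)\le\omega(g)+2\,\omega(g^2)/\lambda .$$

The next lemma is the source of the factor $k^2$. It needs no lower bound on the probabilities of individual messages.

**Lemma 5.3.** *In any set $S$ of exposed users, the pair $(i,S\setminus\{i\})$ has gap $1/8$ for all but at most $8k^2$ users $i\in S$.*

These lemmas already give $N=O(KLk^2\alpha^2)$. To save a factor of $k$, we use that a histogram has little entropy, so it says little about most of the messages in it. The following lemma turns this average statement into an exponential bound, up to a remainder $g$ of small mean. It averages conditional expectations, as in the proof of Stam's inequality [15].

**Lemma 5.4.** *In the setting of (4), suppose that $\frac1r\sum_jI(W;\mathbf e_W+H_{G_j})\le\iota$. For every $t\in(0,1]$ there is a function $g$ with $|g|\le2$, $\omega(g)\le2t\iota$ and $\omega(|g|)\le4\iota$, such that*
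$$\mathbb E\exp\big(tr\,(Z-\mathbb E[g(W)\mid H])\big)\le1 .$$

Applying Lemma 5.2 to the remainder gives the main theorem of this section. The size of the sets $G_j$ is chosen using entropy increments, a device familiar from random walks on groups [11].

**Theorem 5.1.** *Let $\varepsilon\le\tau$ and $\delta\le1/2$. For every integer $D\ge2$,*
$$N=O\left(KL\left(\Big(1+\frac{\log k}{\log D}\Big)k\alpha^2+Dk^2\alpha\right)\right).$$

Taking $D=2$ and solving for $\varepsilon$ gives the following corollary, which contains (2).

**Corollary 5.1.1.** *There is an absolute constant $C$ such that the following holds for $\delta\le1/2$ and $j\ge CKLk^2$. For any $\varepsilon_0$-LDP randomizers with values in $[k]$, at most $j$ users are $(\varepsilon,\delta)$-exposed, where*
$$\varepsilon=O\left(\tau\sqrt{KLk\log k/j}+\tau KLk^2/j\right).$$

### 5.3 Improved Bounds for Larger $\delta$

The proof of Theorem 4.1 uses grids of side at most $\sqrt{\varepsilon/\delta}$. We now show that every construction faces the same limit.

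Fix $\rho\in(0,1)$, $\eta\in(0,1/200]$ and $\ell\ge1+\log_2(1/\rho)$. We say that $G$ *dilutes* the target if every $h:[k]\to[0,1]$ with $\rho\le\omega(h)\le\eta$ satisfies
$$\mathbb E\Big[h(W)\,\mathbf 1\big\{\mathbb E[h(W)\mid\mathbf e_W+H_G]\le200\eta\big\}\Big]\ge\omega(h)/\ell .$$
In words, when the target does something rare, there is a fair chance that it still looks unlikely after the histogram is revealed.

**Lemma 5.5.** *If $S$ is a set of at least $8\ell k/\sqrt{\eta\rho}$ exposed users, then $S\setminus\{i\}$ dilutes $i$ for at least three quarters of the users $i\in S$.*

The square root has the same cause as the grid example. A rare event adds one message and removes another, so it contributes twice to the entropy of the histogram.

Several diluting sets together hide almost all of a rare event.

**Lemma 5.6.** *In the setting of (4), suppose that each $G_j$ dilutes the target. Then every $h:[k]\to[0,1]$ with $\omega(h)\le\eta$ satisfies*
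$$\mathbb E\big[\mathbb E[h(W)\mid H]-200r\eta\big]_+\le\rho+e^{-r/\ell}.$$

Using this lemma in place of Lemma 5.2 gives our second upper bound.

**Theorem 5.2.** *Let $\delta\le\varepsilon\le\tau$ and $\delta\le1/2$. Then $N=O\big(KL^5\big(k\alpha^2+k\alpha\sqrt{\varepsilon/\delta}\big)\big)$.*

Theorem 1.1 now follows. Its lower bounds are given by Theorem 4.1. If $\delta\le\varepsilon/k^2$, then $s=k$, and we use Theorem 5.1 with $D=2$. Otherwise $\delta^{-1/2}\le\varepsilon/\delta<k^2$, so $L\le4\log k$, and Theorem 5.2 gives $N=O(\Phi\log^4k)$. Finally, if $\alpha\ge k^2$, then $\Phi=\Theta(KLk\alpha^2)$, and Theorem 5.1 with $D=k$ matches Theorem 4.1.

## 6 Conclusion

Amplification in the randomize-then-shuffle setting does not require a common randomizer or a common blanket. Local privacy and short messages, both of which a user can check for herself, protect all but a number of users that does not depend on $n$. The grid shows where this extension ends: at about $\frac12\log_2n$ bits per message, a server that assigns the randomizers can deny amplification to everyone.

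Two questions remain. The first is to remove the logarithmic factors in Theorem 1.1. The second is algorithmic: our proofs bound the size of the exposed set, but they do not give an efficient way to find it.

## A Proofs

### A.1 Proof of Lemma 5.1

*Choosing the target.* Choose uniformly at random an exposed user $i$ and disjoint blocks $U_1,\dots,U_{8r}$, each consisting of $\lceil Km\rceil$ other exposed users. Let $B$ contain each exposed user other than $i$ independently with probability $1/K$. Say that block $j$ *succeeds* if $(i,G)$ is good for some $m$-subset $G$ of $B\cap U_j$.

By (F4), $|B\cap U_j|\ge m$ with probability at least $1/2$. Given this event, let $G$ be a uniform $m$-subset of $B\cap U_j$. By symmetry, $(i,G)$ is a uniform $m$-pair. So each block succeeds with probability at least $1/4$.

We can therefore fix $i$ and the blocks so that the expected number of successes, over $B$ alone, is at least $2r$. The successes are now independent. By the Chernoff bound, fewer than $r$ blocks succeed with probability at most $e^{-r/4}\le\delta/2$.

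*Discarding the other messages.* This step follows [1, Appendix A.2]. Consider the witness $\vec x,\vec x'$ of $i$. Each exposed user $l\ne i$ has the same input in both datasets. We may generate her message by sampling from $\omega_l$ if $l\in B$, and from a residual distribution otherwise.

By joint convexity, the average over $B$ of the conditional divergence exceeds $\delta$. Divergences are at most $1$. Hence some value of $B$ has at least $r$ successes and conditional divergence greater than $\delta/2$. Choose $G_1,\dots,G_r$ from $r$ of its successful blocks.

Given $B$, the messages of users outside $\{i\}\cup G_1\cup\dots\cup G_r$ are independent of the rest and have the same law on both datasets. Adding them is post-processing. So the divergence still exceeds $\delta/2$ when they are removed.

*Computing the divergence.* The two laws of the remaining histogram have densities $1+\tau Z$ and $1-\tau Z$ with respect to the law of $H$. For $\varepsilon\le1$ we have $1+e^\varepsilon\le4$ and $\tanh(\varepsilon/2)\ge\varepsilon/3$. Therefore
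$$\frac\delta2<\mathbb E\big[1+\tau Z-e^\varepsilon(1-\tau Z)\big]_+=(1+e^\varepsilon)\,\mathbb E\big[\tau Z-\tanh(\varepsilon/2)\big]_+\le4\tau\,\mathbb E[Z-a]_+ .\qquad∎$$

### A.2 Proofs from Section 5.2

**Proof of Lemma 5.2.** Note that $c_l$ is symmetric and vanishes unless both arguments lie in the support of $\omega$. On this support define
$$\mathcal Lf(u)=\sum_{l\in G}\sum_v\frac{c_l(u,v)}{\omega(u)}\big(f(v)-f(u)\big).$$
This operator is self-adjoint on $L^2(\omega)$, and $\langle f,\mathcal Lf\rangle=-\mathcal E_G(f)$. Its off-diagonal entries are nonnegative, and it is irreducible because $\lambda>0$.

Let $\Lambda$ be the largest eigenvalue of $\mathcal L+\mathrm{diag}(g)$. By the Perron–Frobenius theorem it has a positive eigenvector, which we write as $e^\psi$. Thus
$$\sum_{l\in G}\sum_v\frac{c_l(u,v)}{\omega(u)}\big(e^{\psi(v)-\psi(u)}-1\big)=\Lambda-g(u).\tag{5}$$

Extend $\psi$ by zero to $[k]$. For $l\in G$ put
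$$A_l=\frac{c_l(W,W_l)}{\omega(W)\,\omega_l(W_l)}\in[0,1],\qquad X_l=A_l\big(\psi(W_l)-\psi(W)\big).$$
For every function $F$ on histograms,
$$\mathbb E[X_lF(H)]=\sum_{u,v}c_l(u,v)\big(\psi(v)-\psi(u)\big)\,\mathbb EF(\mathbf e_u+\mathbf e_v+H_{G\setminus\{l\}})=0,$$
because the summand is antisymmetric in $u$ and $v$. Hence $\mathbb E[X_l\mid H]=0$, and Jensen's inequality gives
$$\mathbb E\exp\big(\mathbb E[g(W)\mid H]\big)\le\mathbb E\exp\Big(g(W)+\sum_{l\in G}X_l\Big).\tag{6}$$

Given $W=u$, the $X_l$ are independent. Since $e^{Ay}\le1+A(e^y-1)$ for $A\in[0,1]$,
$$\mathbb E[e^{X_l}\mid W=u]\le1+\sum_v\frac{c_l(u,v)}{\omega(u)}\big(e^{\psi(v)-\psi(u)}-1\big).$$
By $1+y\le e^y$ and (5), the product of these expectations is at most $e^{\Lambda-g(u)}$. So the right side of (6) is at most $e^\Lambda$.

It remains to bound $\Lambda$. Let $\bar g=g-\omega(g)$, so that $|\bar g|\le\lambda/2$. Write a unit vector of $L^2(\omega)$ as $f=\omega(f)+f_0$, where $|\omega(f)|\le1$. With norms in $L^2(\omega)$,
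$$\omega(\bar gf^2)-\mathcal E_G(f)\le2\|\bar g\|\,\|f_0\|+\frac\lambda2\|f_0\|^2-\lambda\|f_0\|^2\le\frac{2\|\bar g\|^2}\lambda .$$
The maximum of the left side over $f$ is $\Lambda-\omega(g)$, and $\|\bar g\|^2\le\omega(g^2)$. ∎

**Proof of Lemma 5.3.** For $u,v$ in the support of $\omega_i$, possibly equal, call $(u,v)$ *weak for $i$* if
$$\sum_{l\in S\setminus\{i\}}\left(\frac{\omega_l(u)}{\omega_i(u)}\wedge\frac{\omega_l(v)}{\omega_i(v)}\right)<1,\tag{7}$$
and *strong* otherwise. With $i$ as the target, a strong pair satisfies $\sum_lc_l(u,v)\ge\omega(u)\omega(v)$.

Fix $(u,v)$, and let $T$ be the set of users for whom it is weak. If $T$ is nonempty, choose $i\in T$ with the smallest value of $\omega_i(u)$. For every other $l\in T$, the first ratio in (7) is at least $1$ and the second is at least $\omega_l(v)$. Hence $\sum_{l\in T\setminus\{i\}}\omega_l(v)<1$, and so $\sum_{l\in T}\omega_l(v)<2$. Summing over $(u,v)$ gives
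$$\sum_{i\in S}\sum_u\omega_i\big(\{v:(u,v)\text{ is weak for }i\}\big)\le2k^2 .$$
So the inner sum is at most $1/4$ for all but at most $8k^2$ users.

Take any such user as the target. Given $f$, put
$$Q(u)=\sum_{v:\,(u,v)\text{ strong}}\omega(v)\big(f(u)-f(v)\big)^2,$$
so that $\omega(Q)\le2\,\mathcal E_{S\setminus\{i\}}(f)$. For any $u,u'$ in the support, the symbols $v$ that form a strong pair with both have mass at least $1/2$. Averaging the inequality
$$(f(u)-f(u'))^2\le2(f(u)-f(v))^2+2(f(u')-f(v))^2$$
over these $v$ gives $(f(u)-f(u'))^2\le4Q(u)+4Q(u')$. Therefore
$$\mathbb V_\omega(f)=\frac12\sum_{u,u'}\omega(u)\omega(u')\big(f(u)-f(u')\big)^2\le4\,\omega(Q)\le8\,\mathcal E_{S\setminus\{i\}}(f).\qquad∎$$

The next proof and that of Lemma 5.6 use the following observation. Let $\pi_j$ be the conditional law of $W$ given $\mathbf e_W+H_{G_j}$. Let $\mathcal F_j$ be the $\sigma$-algebra generated by $\mathbf e_W+H_{G_j}$ and all $H_{G_{j'}}$ with $j'\ne j$. The latter histograms are independent of $(W,H_{G_j})$. Hence
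$$\text{$W$ has conditional law $\pi_j$ given $\mathcal F_j$, and $H$ is $\mathcal F_j$-measurable.}\tag{8}$$

**Proof of Lemma 5.4.** Put $Z_j=\pi_j(\phi)$. Then $|Z_j|\le1$ and $\mathbb EZ_j=0$, and (8) gives $\mathbb E[Z_j\mid H]=Z$. Define
$$g(u)=\frac1r\sum_j\mathbb E[Z_j+tZ_j^2\mid W=u].$$
The $Z_j$ are independent given $W$, and $e^y\le1+y+y^2$ for $|y|\le1$. Therefore
$$\mathbb E\exp\Big(t\sum_jZ_j-tr\,g(W)\Big)\le1 .$$
Conditioning on $H$ and applying Jensen's inequality gives the exponential bound.

Clearly $|g|\le2$. Write $I_j=I(W;\mathbf e_W+H_{G_j})$. Since $|Z_j|\le\|\pi_j-\omega\|_1$, fact (F3) gives $\mathbb EZ_j^2\le2I_j$. Hence $\omega(g)\le2t\iota$.

Finally, let $\chi_j(u)$ be the sign of $\mathbb E[Z_j\mid W=u]$. Using $\mathbb EZ_j=0$,
$$\mathbb E\big|\mathbb E[Z_j\mid W]\big|=\mathbb E[Z_j\chi_j(W)]=\mathbb E\big[Z_j\big(\pi_j(\chi_j)-\omega(\chi_j)\big)\big]\le\mathbb E\|\pi_j-\omega\|_1^2\le2I_j .$$
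Thus $\omega(|g|)\le2\iota+2t\iota\le4\iota$. ∎

**Proof of Theorem 5.1.** Let $M=32k^2$. We may assume that more than $DM$ users are exposed, since otherwise the bound holds.

*Choosing $m$.* Let $F(m)$ be the average of $\mathrm{Ent}(H_S)$ over the $m$-sets $S$ of exposed users. For every $m$-pair,
$$I(W_i;H_{G\cup\{i\}})=\mathrm{Ent}(H_{G\cup\{i\}})-\mathrm{Ent}(H_G).$$
So the average of this information over $m$-pairs is $F(m+1)-F(m)$. By (F2), these increments over $M\le m<DM$ sum to at most $k(1+\log(1+32Dk))$. Over the same range, $\sum1/m\ge\log D$. Hence some $m$ in this range has increment at most $\iota/4$, where
$$\iota=\frac{4k\big(1+\log(1+32Dk)\big)}{m\log D}.$$

Call an $m$-pair good if it has gap $1/8$ and $I(W_i;H_{G\cup\{i\}})\le\iota$. By Lemma 5.3, the first condition fails for at most a fraction $8k^2/(m+1)\le1/4$ of the pairs. By Markov's inequality, the second fails for at most a quarter. So at least half of the pairs are good.

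*Bounding $Z$.* With $a$ and $\beta$ as in Lemma 5.1, put
$$t=\frac1{64+260\,\iota/a},\qquad r=\left\lceil\frac{4\log(8/\delta)}{ta}\right\rceil .$$
Consider any good pairs $(i,G_1),\dots,(i,G_r)$ with disjoint sets. Their union has gap $\lambda=r/8$. Take $g$ from Lemma 5.4, and put $\Gamma=\mathbb E[g(W)\mid H]$.

We have $|trg|\le r/32=\lambda/4$ and $\omega(g^2)\le2\,\omega(|g|)\le8\iota$. Lemma 5.2, applied to $trg$, gives
$$\log\mathbb Ee^{tr\Gamma}\le2t^2r\iota+128t^2r\iota=130t^2r\iota .$$
Since $\mathbb Ee^{tr(Z-\Gamma)}\le1$, the Cauchy–Schwarz inequality yields $\mathbb Ee^{trZ/2}\le e^{65t^2r\iota}$. Using $Z\le1$ and $65t\iota\le a/4$,
$$\mathbb E[Z-a]_+\le\mathbb P[Z>a]\le e^{-tr(a/2-65t\iota)}\le e^{-tra/4}\le\delta/8\le\beta .$$

The conclusion of Lemma 5.1 is therefore impossible, so the number of exposed users is at most
$$8r\lceil Km\rceil=O\big(KL\,(m\alpha+m\iota\,\alpha^2)\big).$$
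To finish, substitute $m\le32Dk^2$ and $m\iota=O\big(k(1+\log k/\log D)\big)$. ∎

### A.3 Proofs from Section 5.3

**Proof of Lemma 5.5.** Suppose that more than a quarter of the users in $S$ are not diluted. Each of them has a violating function $h_i$, with $p_i=\omega_i(h_i)\in[\rho,\eta]$. This interval is covered by at most $\ell$ intervals $[2^j\rho,2^{j+1}\rho)$. So there are $p\ge\rho$ and a set $T$ of at least $|S|/(4\ell)$ such users with $p\le p_i<2p$. Put $\nu=\sum_{i\in T}p_i\ge p|S|/(4\ell)$.

For $i\in T$, let $\xi_i$ be a bit that equals $1$ with probability $h_i(W_i)$, using fresh coins. Equivalently, draw $\xi_i$, $U_i$ and $V_i$ independently, where $U_i$ and $V_i$ have the laws of $W_i$ given $\xi_i=0$ and $\xi_i=1$. Then set $W_i=U_i$ if $\xi_i=0$, and $W_i=V_i$ otherwise. We have $H_S=H^0+H^+-H^-$, where
$$H^0=H_{S\setminus T}+\sum_{i\in T}\mathbf e_{U_i},\qquad H^+=\sum_{i\in T}\xi_i\mathbf e_{V_i},\qquad H^-=\sum_{i\in T}\xi_i\mathbf e_{U_i}.$$
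The vector $H^0$ is independent of $\xi=(\xi_i)_{i\in T}$, and $H^+$ and $H^-$ each have expected sum $\nu$. By (F1) and (F2),
$$\sum_{i\in T}I(\xi_i;H_S)\le I(\xi;H^+,H^-\mid H^0)\le\mathrm{Ent}(H^+)+\mathrm{Ent}(H^-)\le2\nu\big(1+\log(1+k/\nu)\big).$$
Hence some $i\in T$ has $I(\xi_i;H_S)\le p_i\log\big(e^2(1+k/\nu)^2\big)$. The assumption on $|S|$ gives
$$p_i(1+k/\nu)^2\le2\eta+\frac{64\ell^2k^2}{p|S|^2}\le3\eta .$$
Thus $I(\xi_i;H_S)\le p_i\log(3e^2\eta/p_i)$.

Let $\Pi=\mathbb E[h_i(W_i)\mid H_S]=\mathbb P[\xi_i=1\mid H_S]$. Write $\mathbb E_1$ and $\mathbb P_1$ for conditioning on $\xi_i=1$. The mutual information is a weighted sum of two relative entropies, one for each value of $\xi_i$. Keeping only the term for $\xi_i=1$ gives
$$\mathbb E_1\log(\Pi/p_i)\le\log(3e^2\eta/p_i).$$
The negative part of $\log(\Pi/p_i)$ is at most $p_i/\Pi$, and $\mathbb E_1[p_i/\Pi]=\mathbb P[\Pi>0]\le1$. Therefore
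$$\mathbb E_1[\log(\Pi/p_i)]_+\le b,\qquad\text{where }b=\log(3e^3\eta/p_i)>0 .$$

Markov's inequality at level $b+1$ gives $\mathbb P_1[\Pi\le3e^4\eta]\ge1/(b+1)$. Since $3e^4\eta\le200\eta\le1$, we have $b+1\le\log(1/\rho)\le\ell$. Hence
$$\mathbb E\big[h_i(W_i)\,\mathbf 1\{\Pi\le200\eta\}\big]=p_i\,\mathbb P_1[\Pi\le200\eta]\ge p_i/\ell,$$
which contradicts the choice of $h_i$. ∎

**Proof of Lemma 5.6.** Write $\pi_j^y$ for the law of $W$ given $\mathbf e_W+H_{G_j}=y$. On the support of $\omega$, define random functions $h=h_0\ge h_1\ge\dots\ge h_r$ by
$$h_j(u)=h_{j-1}(u)\,\mathbf 1\big\{\pi_j^{\mathbf e_u+H_{G_j}}(h_{j-1})>200\eta\big\}.$$
The function $h_j$ is determined by $H_{G_1},\dots,H_{G_j}$. In particular, it is independent of $W$, and $h_{j-1}$ is $\mathcal F_j$-measurable.

We have $(h_{j-1}-h_j)(W)=h_{j-1}(W)\,\mathbf 1\{\pi_j(h_{j-1})\le200\eta\}$. By (8), its conditional expectation given $\mathcal F_j$ is at most $200\eta$, and so is its conditional expectation given $H$. Summing over $j$,
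$$\mathbb E[h(W)\mid H]\le200r\eta+\mathbb E[h_r(W)\mid H].$$

It remains to bound $\mathbb Eh_r(W)=\mathbb E\,\omega(h_r)$. The function $h_{j-1}$ is independent of $(W,H_{G_j})$, and its mean under $\omega$ is at most $\eta$. So whenever $\omega(h_{j-1})\ge\rho$, dilution gives
$$\mathbb E[\omega(h_j)\mid h_{j-1}]\le(1-1/\ell)\,\omega(h_{j-1}).$$
Since the $h_j$ decrease, the numbers $y_j=\mathbb E[\omega(h_j)\mathbf 1\{\omega(h_j)\ge\rho\}]$ satisfy $y_j\le(1-1/\ell)y_{j-1}$. Therefore $\mathbb E\,\omega(h_r)\le\rho+y_r\le\rho+e^{-r/\ell}$. ∎

**Proof of Theorem 5.2.** With $a$ and $\beta$ as in Lemma 5.1, set
$$\ell=\lceil\log_2(128/\delta)\rceil,\qquad r=\ell^2,\qquad\rho=\frac\beta8,\qquad\eta=\frac a{800r},\qquad q=\lceil1/a\rceil .$$
Since $\delta/64\le\rho\le1/64$, these values meet the requirements of Section 5.3. They also satisfy $r\ge4\log(2/\delta)$ and $e^{-r/2}\le e^{-\ell}\le\rho$.

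Let $m_1$ be the least positive integer such that
$$\frac{k}{m_1+1}\left(1+\log\Big(1+\frac{m_1+1}k\Big)\right)\le\frac\eta8\qquad\text{and}\qquad qm_1\ge\frac{8\ell k}{\sqrt{\eta\rho}},$$
and put $m=qm_1$. We have $1/\eta=O(L^2\alpha)$ and $1/(\eta\rho)=O(L^2\alpha^2\varepsilon/\delta)$. Also $\log(1/\eta)=O(L)$, because $\alpha\le1/\delta$. Hence
$$m=O\big(L^3k\alpha^2+L^2k\alpha\sqrt{\varepsilon/\delta}\big).$$

Call an $m$-pair $(i,G)$ good if it meets two conditions:

1. $G$ dilutes $i$.
2. $G$ splits into $q$ parts $G'$ of size $m_1$, over which $I(W_i;H_{G'\cup\{i\}})$ averages at most $\eta/2$.

By Lemma 5.5, the first condition fails for at most a quarter of the pairs. For a uniform pair and a uniform split, each $(i,G')$ is a uniform $m_1$-pair, so its expected information is at most $\eta/8$ by (F1) and (F2). By Markov's inequality, the second condition also fails for at most a quarter of the pairs.

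Consider any good pairs $(i,G_1),\dots,(i,G_r)$ with disjoint sets. Apply Lemma 5.4 to all $rq$ parts, with $t=1$ and $\iota=\eta/2$. Put $\Gamma=\mathbb E[g(W)\mid H]$ and $h=|g|/2$, so that $0\le h\le1$ and $\omega(h)\le\eta$. Since $\Gamma\le2\,\mathbb E[h(W)\mid H]$,
$$[Z-a]_+\le[Z-\Gamma-a/2]_++2\big[\mathbb E[h(W)\mid H]-a/4\big]_+ .$$
Because $[y]_+\le e^{rqy}$, the first term has expectation at most $e^{-rqa/2}\le\rho$. Because $200r\eta=a/4$, Lemma 5.6 bounds the expectation of the second by $2(\rho+e^{-\ell})\le4\rho$. Thus $\mathbb E[Z-a]_+\le5\rho<\beta$.

By Lemma 5.1, the number of exposed users is at most
$$8r\lceil Km\rceil=O\big(KL^5\big(k\alpha^2+k\alpha\sqrt{\varepsilon/\delta}\big)\big).\qquad∎$$
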